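\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}
\usepackage{hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Sy}{{\mathbb S}}
\newcommand{\Hs}{{\mathbb H}}
\newcommand{\E}{{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\allowdisplaybreaks

\title{Q-Learning beyond the Semidefinite Cone: Almost Global Convergence to Stabilizing Solutions from Parameter Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
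This paper studies Q-learning for discrete-time linear quadratic problems whose random system and weight matrices are observed one sample at a time. The weights may be indefinite, as in zero-sum games, and no projection is used. We prove that if the Bellman equation has a mean-square stabilizing solution, then Q-learning with nonsummable step-sizes in $(0,1)$ converges to it from almost every symmetric initial matrix. This holds along every data sequence whose running averages tend to the true moments. For bounded i.i.d.\ data, a tuned constant step-size, and a randomly shifted initial matrix, we bound the number of samples needed to reach a small error. The bound is logarithmic in the initial error, and its leading term is minimax optimal up to logarithms. We also prove two converses for vanishing step-sizes. For almost every mean weight without a stabilizing solution, the iterates are unbounded from almost every initial matrix. Under a rank condition on the system, the same is true for every such weight along some data sequence with the correct averages. Two examples illustrate the results.
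\end{abstract}

\section{Introduction}
Convergence proofs for dynamic programming in linear quadratic control usually rest on the order of the semidefinite cone~\cite{bertsekas}. Lee~\cite{lee} bounded the error of Q-value iteration from above by a linear recursion driven by the optimal closed loop, obtained exponential convergence from initial matrices above the solution, and named reinforcement learning as a direction for further work. Song, Wu, and Iannelli~\cite{song} added a ball around the solution to this region and proved local robustness to model errors. The sample-based form of Q-value iteration is Q-learning~\cite{watkins,tsitsiklis}. For systems with i.i.d.\ random parameters, Du, Meng, and Zhang~\cite{du} proved that it converges almost surely if the Riccati equation is solvable, and is almost surely unbounded otherwise. Their theorem is asymptotic, and it requires positive semidefinite weights with a positive definite mean. They raised the indefinite case as an open direction. This case contains zero-sum games and $H_\infty$ control. For deterministic games, a form of Q-learning that reproduces the exact Riccati recursion was analyzed in~\cite{altamimi}. For stochastic games, existence of stabilizing solutions was studied in~\cite{aberkane}, and nested iterations and their learning versions were given in continuous time in~\cite{wang1,wang2}. The difficulty with plain Q-learning is that, outside the cone, the Bellman operator has poles and is neither monotone nor concave. Even the associated differential equation can run into a pole from an open set of initial matrices (\cref{sec:example}). Does Q-learning still find the solution, and how many samples does it need?

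In this paper, we answer these questions for the recursion of~\cite{du} with arbitrary symmetric weights. We first derive a substitute for the upper bound of~\cite{lee}: if a Cauchy multiple of the identity is added to the initial matrix, then the distance to any other trajectory is bounded in probability by the linearization along that trajectory (\cref{thm:upper}). When a stabilizing solution exists, this gives convergence from almost every initial matrix, provided only that the running averages of the data converge to the true moments (\cref{thm:global}). For bounded i.i.d.\ data and small target errors, it gives a sample complexity whose leading term is optimal up to logarithms (\cref{thm:finite} and \cref{prop:lower}). We then show that, for vanishing step-sizes, the stabilizing solution is also necessary. The convergence-or-unboundedness alternative of~\cite{du} holds for almost every mean weight and initial matrix (\cref{thm:zeroone}). Under a rank condition, a stabilizing solution exists if and only if Q-learning is bounded, from a set of positive measure, along every data sequence with the correct averages (\cref{thm:iff}). As in~\cite{du}, the data are samples or estimates of the matrices. Updates based on scalar temporal differences are not covered.

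The proofs run the algorithm on complex matrices, and several ingredients are borrowed. The contraction of Riccati maps in symplectic geometry is used in~\cite{bougerol}, and iteration in a matrix half-plane in~\cite{helton}. Our inequality~\eqref{eq:julia} is a matrix form of Julia's lemma. In one complex variable, the transfer of convergence between interior and boundary orbits is due to Aaronson~\cite{aaronson} and Doering and Ma\~n\'e~\cite{doering}, with a nonautonomous theory in~\cite{benini}. Exact averaging over Cauchy variables appears in~\cite{lloyd,letac}, and the local analysis follows the method of~\cite{kushner}. That the deterministic filtering recursion can converge, or behave erratically, outside its natural domain was shown in~\cite{byrnes}.

{\bf Notation}: $\Sy^d$: real symmetric $d\times d$ matrices; $A^T$, $\overline A$, $A^\dagger$: transpose, conjugate, and conjugate transpose; $\re$, $\im$: entrywise real and imaginary parts; $\succeq$, $\succ$: semidefinite and definite orders; $\Hs:=\{X+iY: X,Y\in\Sy^d,\ Y\succ0\}$: Siegel half-space; $\|\cdot\|$, $\|\cdot\|_F$: spectral and Frobenius norms; $\|E\|_G:=\|G^{-1/2}EG^{-1/2}\|$ for $G\succ0$; $\rho(\cdot)$: spectral radius; $\xi$: a standard Cauchy variable, with density $1/(\pi(1+t^2))$, independent of everything else. ``Almost every'' refers to Lebesgue measure.

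\section{Problem Formulation and Preliminaries}
Consider the system
\[
x(k+1)=A_kx(k)+B_ku(k)=M_kv(k),
\]
where $x(k)\in{\mathbb R}^n$, $u(k)\in{\mathbb R}^m$, $d:=n+m$, $v(k):=[x(k)^T\ u(k)^T]^T$, and $M_k:=[A_k\ B_k]$. The cost is $\E\sum_{k\ge0}v(k)^T\Lambda_kv(k)$ with $\Lambda_k\in\Sy^d$. A discount factor $\gamma$ is included by replacing $M_k$ with $\gamma^{1/2}M_k$. If the pairs $(\Lambda_k,M_k)$ are i.i.d.\ and revealed after $u(k)$ is chosen, then the problem depends only on
\[
\Lambda:=\E[\Lambda_k],\qquad \Phi(X):=\E[M_k^TXM_k].
\]
Factoring the second moment matrix of $M_k$ gives a finite sum
\begin{align}
\Phi(X)=\sum\nolimits_jC_j^TXC_j,\qquad C_j\in{\mathbb R}^{n\times d}.\label{eq:moment}
\end{align}
Any map of this form is called a \emph{moment map}. We let it act on all complex $n\times n$ matrices.

Partition a real or complex symmetric $d\times d$ matrix $Z$ into blocks $Z_{11},Z_{12},Z_{12}^T,Z_{22}$ according to $(x,u)$. We call $Z$ \emph{regular} if $Z_{22}$ is invertible, and then define
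\[
V(Z):=\begin{bmatrix}I\\-Z_{22}^{-1}Z_{12}^T\end{bmatrix},\quad
S(Z):=Z_{11}-Z_{12}Z_{22}^{-1}Z_{12}^T.
\]
The lower block of $V(Z)$ is the greedy gain. The Q-Bellman equation is
\begin{align}
P={\cal T}(P):=\Lambda+\Phi(S(P)).\label{eq:bellman}
\end{align}
For deterministic $M_k$, this is the operator studied in~\cite{lee}.

\begin{definition}
A regular solution $P^*\in\Sy^d$ of~\eqref{eq:bellman} is \emph{stabilizing} if the operator
\[
{\cal L}(H):=\Phi(V(P^*)^THV(P^*))
\]
on $\Sy^d$ satisfies $\rho({\cal L})<1$.
\end{definition}

This means that the greedy gain $F^*$ of $P^*$ is mean-square stabilizing. For inputs with $\E\sum_k\|v(k)\|^2<\infty$, completing squares shows that the cost is
\[
x(0)^TS(P^*)x(0)+\E\sum\nolimits_k e(k)^TP_{22}^*e(k),
\]
where $e(k):=u(k)-F^*x(k)$. Thus $P_{22}^*\succ0$ corresponds to minimization, and an indefinite $P^*_{22}$ arises in games. We impose no condition on its signature.

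Since $\cal L$ preserves the semidefinite cone, $\rho({\cal L})<1$ holds if and only if
\begin{align}
{\cal L}(G)\preceq(1-1/\kappa)G\quad\text{for some }G\succ0,\ \kappa\ge1.\label{eq:lyap}
\end{align}
Indeed, one can take $G=\sum_j{\cal L}^j(I)$, and conversely~\eqref{eq:lyap} gives $\|{\cal L}(E)\|_G\le(1-1/\kappa)\|E\|_G$ on $\Sy^d$.

Q-learning is stated in \cref{algo:q}. Its \emph{data} are pairs $\theta_k=(\Lambda_k,\Phi_k)$ of a symmetric matrix and a moment map. The recursion of~\cite{du} is the case $\Phi_k(X)=M_k^TXM_k$.
\begin{algorithm}[h]
\caption{Q-learning}
\begin{algorithmic}[1]
\State Choose $P_0\in\Sy^d$.
\For{$k\in\{0,1,\ldots\}$}
\State $P_{k+1}=(1-\alpha_k)P_k+\alpha_k\big(\Lambda_k+\Phi_k(S(P_k))\big)$
\EndFor
\end{algorithmic}\label{algo:q}
\end{algorithm}

The algorithm breaks down if an iterate is not regular. When we say that it converges or is bounded, we include that it never breaks down.

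\begin{assumption}
In all results, the step-sizes are deterministic, $0<\alpha_k<1$, and $\sum_k\alpha_k=\infty$. The data do not depend on $P_0$.
\end{assumption}

\begin{definition}
The data are \emph{consistent} with $\theta=(\Lambda,\Phi)$ if the running averages
\[
s_0=0,\qquad s_{k+1}=(1-\alpha_k)s_k+\alpha_k(\theta_k-\theta)
\]
tend to zero.
\end{definition}
Data with $\theta_k\to\theta$ are consistent. For $\alpha_k=1/(k+2)$ we have $s_k=\frac1{k+1}\sum_{j<k}(\theta_j-\theta)$, so consistency is the law of large numbers.

\begin{problem}
Determine for which $(\Lambda,\Phi)$ \cref{algo:q} converges along consistent data, and bound the number of samples it needs.
\end{problem}

Three elementary lemmas will be used repeatedly.
\begin{lemma}\label{lem:schur}
For regular complex symmetric $Z$ and $Z'$,
\begin{align}
S(Z)-S(Z')&=V(Z')^T(Z-Z')V(Z),\label{eq:diff}\\
\im S(Z)&=V(Z)^\dagger(\im Z)V(Z).\label{eq:im}
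\end{align}
Every $Z\in\Hs$ is regular, and each step of \cref{algo:q} maps $\Hs$ into $\Hs$.
\end{lemma}
\begin{proof}
The product $ZV(Z)$ has upper block $S(Z)$ and lower block zero. Hence $V(Z')^TZV(Z)=V(Z)^\dagger ZV(Z)=S(Z)$ and, by symmetry, $V(Z')^TZ'V(Z)=S(Z')$. This gives~\eqref{eq:diff}. It also gives~\eqref{eq:im}, because $\im W=(W-W^\dagger)/(2i)$ for symmetric $W$. If $Z\in\Hs$ and $u\ne0$, then $\im(u^\dagger Z_{22}u)>0$, so $Z$ is regular. By~\eqref{eq:im}, the next iterate has imaginary part at least $(1-\alpha_k)\im Z\succ0$.
\end{proof}

Consequently, for $P\in\Sy^d$ the iterates from $P+\zeta I$ are rational in $\zeta$, with real coefficients, and lie in $\Hs$ when $\im\zeta>0$. The determinants of their $22$-blocks do not vanish identically. Therefore breakdown occurs for at most countably many real $\zeta$, and only on a null set of initial matrices.

For Hermitian $H,H'$ and square $W$, write
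\[
\langle H,W,H'\rangle:=\begin{bmatrix}H&W^\dagger\\W&H'\end{bmatrix}.
\]
If $H,H'\succ0$, then $\langle aH,W,aH'\rangle\succeq0$ is equivalent to $\|H'^{-1/2}WH^{-1/2}\|\le a$.

\begin{lemma}\label{lem:block}
For a moment map $\Phi$ and $V,U\in{\mathbb C}^{d\times n}$, the linear map $\Psi_{V,U}$ that sends $\langle H,W,H'\rangle$ to
\[
\langle\Phi(V^\dagger HV),\ \Phi(U^\dagger WV),\ \Phi(U^\dagger H'U)\rangle
\]
preserves positive semidefiniteness.
\end{lemma}
\begin{proof}
It is the sum of the congruences by $\diag(VC_j,UC_j)$.
\end{proof}

\begin{lemma}[cf.~\cite{lloyd,letac}]\label{lem:cauchy}
Let $D(\zeta)$ be a symmetric matrix of real rational functions with $\im D(\zeta)\succ0$ whenever $\im\zeta>0$. Then
\[
\E[(D(\xi)-\lambda I)^{-1}]=(D(i)-\lambda I)^{-1},\qquad \im\lambda<0.
\]
If $D$ is scalar, then $D(\xi)$ has the law of $\re D(i)+\xi\im D(i)$.
\end{lemma}
\begin{proof}
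The rational function $(D(\zeta)-\lambda I)^{-1}$ has norm at most $1/|\im\lambda|$ on the upper half-plane, so Poisson's formula at $\zeta=i$ applies. The second claim follows because the Stieltjes transform determines a law.
\end{proof}

\section{Convergence of Q-Learning}
We begin by comparing two trajectories driven by the same data. Let $\tilde P_N,\ldots,\tilde P_k$ be any real trajectory of \cref{algo:q} that starts at time $N$, and put $\tilde V_j:=V(\tilde P_j)$. By~\eqref{eq:diff}, the derivative ${\cal J}_j$ of $\tilde P_j$ with respect to $\tilde P_N$ satisfies ${\cal J}_N(H)=H$ and
\begin{align}
{\cal J}_{j+1}(H)=(1-\alpha_j){\cal J}_j(H)+\alpha_j\Phi_j(\tilde V_j^T{\cal J}_j(H)\tilde V_j).\label{eq:jac}
\end{align}
These maps preserve the semidefinite cone. They describe only infinitesimal perturbations, but the next theorem shows that they also control large ones.

\begin{theorem}[Upper bound]\label{thm:upper}
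Fix any data, a trajectory $\tilde P_N,\ldots,\tilde P_k$ as above, and $P\in\Sy^d$. Let $P_j$ be the iterates from $P_0=P+\xi I$. Then, for all $G\succ0$ and $\varepsilon>0$,
\begin{align}
\Pr\{\|P_k-\tilde P_k\|_G>\varepsilon\}\le\frac{2}{\pi\varepsilon}\tr\big(G^{-1}{\cal J}_k(H)\big).\label{eq:upper}
\end{align}
Here $H:=Y+XY^{-1}X$, where $\tilde P_N+X+iY$ is the $N$th iterate from $P+iI$. In particular, $H=I+(P-\tilde P_0)^2$ if $N=0$.
\end{theorem}
\begin{proof}
Let $Z_j$ be the iterates from $P+iI$. Put $Y_j:=\im Z_j$, $W_j:=Z_j-\tilde P_j$, and $\Gamma_j:=\langle Y_j,W_j,{\cal J}_j(H)\rangle$. Since $H=W_NY_N^{-1}W_N^\dagger$, we have $\Gamma_N\succeq0$. Equations~\eqref{eq:diff}, \eqref{eq:im}, and~\eqref{eq:jac} say that
\[
\Gamma_{j+1}=(1-\alpha_j)\Gamma_j+\alpha_j\Psi_{V(Z_j),\tilde V_j}(\Gamma_j),
\]
where $\Psi$ is formed with $\Phi_j$. By \cref{lem:block}, $\Gamma_k\succeq0$, that is,
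\begin{align}
W_kY_k^{-1}W_k^\dagger\preceq{\cal J}_k(H).\label{eq:julia}
\end{align}

Set $\hat W:=G^{-1/2}W_kG^{-1/2}$, $\hat Y:=\im\hat W\succ0$, and $c:=\tr(G^{-1}{\cal J}_k(H))$. Then~\eqref{eq:julia} gives $\|\hat W\hat Y^{-1/2}\|_F^2\le c$. Consider the expected counting measure of the eigenvalues of $G^{-1/2}(P_k-\tilde P_k)G^{-1/2}$. By \cref{lem:cauchy}, its Stieltjes transform in the lower half-plane is $\tr\Omega$, where $\Omega:=(\hat W-\lambda I)^{-1}$. This function is continuous up to the real axis. Hence the measure has density $p(\lambda)/\pi$, where
\[
p(\lambda):=-\im\tr\Omega=\|\hat Y^{1/2}\Omega\|_F^2,\qquad\lambda\in{\mathbb R}.
\]
From $\hat W\Omega=I+\lambda\Omega$ and the Cauchy--Schwarz inequality,
\[
|\lambda|\,p(\lambda)=|\im\tr(\hat W\Omega)|\le\sqrt{c\,p(\lambda)}.
\]
Thus $p(\lambda)\le c/\lambda^2$. The expected number of eigenvalues outside $[-\varepsilon,\varepsilon]$ is therefore at most $2c/(\pi\varepsilon)$, which proves~\eqref{eq:upper}.
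\end{proof}

To use \cref{thm:upper}, we need one well-behaved trajectory. It comes from the following averaging estimate, which is proved in Appendix~\ref{app:avg}. Put $t_k:=\sum_{j<k}\alpha_j$.

\begin{lemma}\label{lem:avg}
Let the data be consistent with $(\Lambda,\Phi)$, where the weights may be complex symmetric. Let $\cal K$ be a compact set of regular complex symmetric matrices. There is a sequence $\omega_k\to0$ such that, whenever $t_l-t_k\le2$ and a trajectory satisfies $Z_k,\ldots,Z_{l-1}\in{\cal K}$,
\[
Z_l=Z_k+\sum_{j=k}^{l-1}\alpha_j({\cal T}(Z_j)-Z_j)+e_l,\qquad\|e_l\|\le\omega_k.
\]
\end{lemma}

\begin{lemma}[Local convergence]\label{lem:local}
Let $P^*$ be a stabilizing solution, and let the data be consistent with $(\Lambda,\Phi)$. There are a neighborhood $\cal N$ of $P^*$ in $\Sy^d$ and an integer $N$ such that every trajectory that lies in $\cal N$ at some time $k\ge N$ converges to $P^*$.
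\end{lemma}
\begin{proof}
Take $G,\kappa$ from~\eqref{eq:lyap}. The derivative of $\cal T$ at $P^*$ is $\cal L$. Hence, for small $r>0$, the ball ${\cal K}:=\{P\in\Sy^d:\|P-P^*\|_G\le2r\}$ consists of regular matrices, and on it
\[
\|{\cal T}(P)-P^*\|_G\le(1-1/(2\kappa))\|P-P^*\|_G.
\]
Apply \cref{lem:avg} in the norm $\|\cdot\|_G$, and put $U_l:=P_l-P^*-e_l$. While the trajectory is in $\cal K$,
\[
U_{l+1}=(1-\alpha_l)U_l+\alpha_l({\cal T}(P_l)-P^*-e_l),
\]
so $\|U_{l+1}\|_G\le(1-\alpha_l/(2\kappa))\|U_l\|_G+2\alpha_l\omega_k$. If $t_l-t_k\le2$ and $P_k,\ldots,P_{l-1}\in{\cal K}$, it follows that
\begin{align}
\|P_l-P^*\|_G\le e^{-(t_l-t_k)/(2\kappa)}\|P_k-P^*\|_G+5\omega_k.\label{eq:window}
\end{align}
Let $\cal N$ be the ball of radius $r$, and choose $N$ with $5\omega_k\le(1-e^{-1/(2\kappa)})r$ for all $k\ge N$. Suppose that $P_k\in{\cal N}$ with $k\ge N$. By induction using~\eqref{eq:window}, the trajectory stays in $\cal K$ up to the first $l$ with $t_l-t_k\ge1$, and $P_l\in{\cal N}$. Repeating this on successive windows and using $\omega_k\to0$ proves convergence.
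\end{proof}

\begin{theorem}[Almost global convergence]\label{thm:global}
Let $P^*$ be a stabilizing solution, and let the data be consistent with $(\Lambda,\Phi)$. For every $P\in\Sy^d$ and almost every $t\in{\mathbb R}$, \cref{algo:q} converges to $P^*$ from $P_0=P+tI$. In particular, it converges to $P^*$ from almost every $P_0\in\Sy^d$.
\end{theorem}
\begin{proof}
Take $\cal N$ and $N$ from \cref{lem:local}, and let $\tilde P_k$ start from $\tilde P_N=P^*$. Then $\tilde P_k\to P^*$. We claim that ${\cal J}_k\to0$.

Choose $r>0$ with $P^*+tI\in{\cal N}$ for $|t|\le r$. Let $f_k(t)$ be the trace at time $k$ of the trajectory that starts from $P^*+tI$ at time $N$. This real rational function maps the upper half-plane into itself, so it has the form
\[
f_k(t)=a_0+a_1t+\sum\nolimits_j\frac{c_j}{p_j-t},\quad a_1,c_j\ge0,\ p_j\in{\mathbb R}.
\]
It has no pole in $[-r,r]$, because there is no breakdown there. Thus $f_k'$ is convex on $[-r,r]$, and
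\[
\tr{\cal J}_k(I)=f_k'(0)\le\frac{f_k(r)-f_k(-r)}{2r}\to0.
\]
Since ${\cal J}_k$ preserves the cone, the claim follows.

By \cref{thm:upper}, the iterates from $P+\xi I$ now converge to $P^*$ in probability. Hence $\Pr\{P_k\in{\cal N}\}\to1$, and \cref{lem:local} gives convergence with probability one. The Cauchy density is positive, so this proves the first statement. The second follows from Fubini's theorem.
\end{proof}

In particular, the stabilizing solution is unique, and the greedy gains along these trajectories converge to $F^*$. For random data, the result reads as follows.

\begin{corollary}\label{cor:as}
Let $P^*$ be a stabilizing solution for $\theta=(\Lambda,\Phi)$. Suppose that one of the following holds:
\begin{enumerate}
\item the data are i.i.d.\ with mean $\theta$ and finite variance, and $\sum_k\alpha_k^2<\infty$;
\item the data are stationary, ergodic, and integrable with mean $\theta$, and $\alpha_k=1/(k+2)$;
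\item $\theta_k\to\theta$ almost surely.
\end{enumerate}
Then $P_k\to P^*$ almost surely for almost every $P_0$. If the data are i.i.d.\ and $\Lambda_0$ has a conditional density on $\Sy^d$ given $\Phi_0$, this holds for every regular $P_0$.
\end{corollary}
\begin{proof}
In case 1, the series $r_k:=\sum_{j\ge k}\alpha_j(\theta_j-\theta)$ converge almost surely, and $r_k\to0$. The identity $s_{k+1}+r_{k+1}=(1-\alpha_k)(s_k+r_k)+\alpha_kr_k$ then gives $s_k\to0$. Consistency follows from Birkhoff's theorem in case 2 and is immediate in case 3. Now apply \cref{thm:global} and Fubini's theorem. Under the last hypothesis, $P_1$ has a density and is independent of the later data, so the same argument applies from time $1$.
\end{proof}

Because \cref{thm:upper} is quantitative, it also yields a finite-time bound. Fix $G,\kappa$ as in~\eqref{eq:lyap}, and define
\begin{align*}
{\cal L}_k(H)&:=\Phi_k(V(P^*)^THV(P^*)),\\
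N_k&:=\Lambda_k+\Phi_k(S(P^*))-P^*,\\
\nu&:=\|G_{22}^{1/2}(P_{22}^*)^{-1}G_{22}^{1/2}\|.
\end{align*}
Thus $N_k$ is the sampling noise at the solution, and $\kappa$ is an effective horizon.

\begin{theorem}[Finite-time bound]\label{thm:finite}
Let $P^*$ be a stabilizing solution. Let the data be i.i.d.\ with mean $(\Lambda,\Phi)$, and suppose that $\|N_k\|_G\le\sigma$ and ${\cal L}_k(G)\preceq\beta G$ almost surely, where $\beta\ge1$. Take any $P\in\Sy^d$, and put $P_0=P+\xi I$ and $h:=\|I+(P-P^*)^2\|_G$. Let $0<\varepsilon\le1/(12\nu\kappa)$ and $0<\delta<1$. If the constant step-size $\alpha$ and the integer $K\ge1$ satisfy
\begin{align}
\alpha&\le\frac{1}{400\,\kappa(\beta+\sigma/\varepsilon)^2\log(8dK/\delta)},\label{eq:step1}\\
\alpha K&\ge2\kappa\log\frac{11dh}{\varepsilon\delta},\label{eq:step2}
\end{align}
then $\|P_K-P^*\|_G\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}
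The proof is in Appendix~\ref{app:finite}. A suitable $\alpha$ exists as soon as
\[
K\ge800\,\kappa^2\Big(\beta+\frac\sigma\varepsilon\Big)^2\log\frac{8dK}{\delta}\,\log\frac{11dh}{\varepsilon\delta}.
\]
The initial error enters only through $\log h$, however many poles separate $P$ from $P^*$. The leading term $\kappa^2\sigma^2/\varepsilon^2$ cannot be improved by any method, as a standard two-point argument shows.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge1$, $\sigma,\nu>0$, $0<\varepsilon\le\kappa\sigma/8$, and $0<\delta<1/4$. There are two i.i.d.\ data laws with these parameters, $n=m=1$, $G=I$, and $\beta=1$, with the following property. Any estimator that uses $K$ samples and is within $\varepsilon$ of $P^*$ with probability at least $1-\delta$ under both laws has
\[
K\ge\frac{\kappa^2\sigma^2}{64\varepsilon^2}\log\frac1{4\delta}.
\]
\end{proposition}
\begin{proof}
Take $M_k=[\sqrt{1-1/\kappa}\ \ 0]$ and $\Lambda_k=\diag(q_k,1/\nu)$. Let $q_k\in\{\sigma/2,-\sigma/2\}$ be positive with probability $(1\pm a)/2$, where $a:=4\varepsilon/(\kappa\sigma)\le1/2$. Then $P^*=\diag(\pm2\varepsilon,1/\nu)$, and the parameters are as stated. The estimator distinguishes the two laws, whose Kullback--Leibler divergence per sample is $a\log\frac{1+a}{1-a}\le4a^2$. By the Bretagnolle--Huber inequality~\cite[Ch.~2]{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-4Ka^2}$. Hence $2\delta\ge\frac12e^{-4Ka^2}$.
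\end{proof}

\section{Divergence of Q-Learning}
We now turn to problems without a stabilizing solution. The Cauchy variable is moved from the initial matrix to the weights. This leads to the complex Bellman equation
\begin{align}
Z=\Lambda'+ibI+\Phi(S(Z)),\qquad Z\in\Hs,\label{eq:complex}
\end{align}
where $\Lambda'\in\Sy^d$ and $b>0$. By~\eqref{eq:im}, for any solution the matrix $H:=b^{-1}\im Z$ satisfies
\begin{align}
H=I+\Phi(V(Z)^\dagger HV(Z))\succeq I.\label{eq:imlyap}
\end{align}
This is a Lyapunov equation, and it will certify stability in the limit $b\to0$. The next lemma connects~\eqref{eq:complex} with boundedness of the real iterates.

\begin{lemma}[Escape]\label{lem:escape}
Let $\alpha_k\to0$, let the data be consistent with $(\Lambda',\Phi)$, and let $b,r,y>0$. Suppose that~\eqref{eq:complex} has no solution with $\|\re Z\|\le r$ and $\|\im Z\|\le y$. Then for every $k$ there is $l>k$ such that, from every regular $P_k\in\Sy^d$, the iterates with weights $\Lambda_j+b\xi I$ satisfy
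\[
\Pr\Big\{\max_{k<j\le l}\|P_j\|>r\Big\}\ge\tfrac12\min\{1,y/r\}.
\]
\end{lemma}
\begin{proof}
Define the residual $R(Z):=\Lambda'+ibI+\Phi(S(Z))-Z$ and the compact set
\[
{\cal K}:=\{Z\in\Hs:\|\re Z\|\le r,\ \tfrac b2I\preceq\im Z\preceq yI\}.
\]

First, no solution of $\dot Z=R(Z)$ stays in $\cal K$ for all $t\ge0$. Suppose that one does, and write $Y=\im Z$, $V=V(Z)$, and $R=R(Z)$ along it. By \cref{lem:schur},
\[
\dot R=-R+\Phi(V^TRV),\quad \dot Y=-Y+\Phi(V^\dagger YV)+bI,
\]
and $V^\dagger YV$ is real. Put $a(t):=a_0e^{-bt/y}$ and $\Gamma:=\langle aY,R,aY\rangle$, with $a_0>0$ so large that $\Gamma(0)\succeq0$. Then
\[
\dot\Gamma=-\Gamma+\Psi_{V,\overline V}(\Gamma)+ab\,\diag(I-Y/y,\ I-Y/y).
\]
The last term is positive semidefinite. By \cref{lem:block} and Picard iteration for $e^t\Gamma(t)$, we get $\Gamma(t)\succeq0$. Hence $\|R\|\le a(t)y\to0$, and $\cal K$ contains a solution of~\eqref{eq:complex}, a contradiction.

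Second, no trajectory $Z_j$ with weights $\Lambda_j+ibI$ stays in $\cal K$ forever. Otherwise, interpolate it as a step function on the time scale $t_j$. By \cref{lem:avg} and $\alpha_j\to0$, its time shifts satisfy the integral form of $\dot Z=R(Z)$, with errors that tend to zero locally uniformly. The Arzel\`a--Ascoli theorem then gives a solution that stays in $\cal K$.

Now start this complex recursion at $Z_k=P_k$. Since $\im Z_{j+1}\succeq(1-\alpha_j)\im Z_j+\alpha_jbI$, there is $k_1>k$, independent of $P_k$, with $\im Z_j\succeq\frac b2I$ for $j\ge k_1$. The points of $\cal K$ whose trajectories from time $k_1$ stay in $\cal K$ up to time $l$ form decreasing compact sets with empty intersection. One of these sets is therefore empty. For this $l$ and each $P_k$, there are $j\in(k,l]$ and a real unit vector $w$ with
\[
|w^T(\re Z_j)w|>r\quad\text{or}\quad w^T(\im Z_j)w>y.
\]
With weights $\Lambda_j+b\zeta I$, the iterate at time $j>k$ is a real rational function of $\zeta$ that lies in $\Hs$ for $\im\zeta>0$. By \cref{lem:cauchy}, $w^TP_jw$ is Cauchy with location $w^T(\re Z_j)w$ and scale $w^T(\im Z_j)w$. Its modulus exceeds $r$ with probability at least $1/2$ in the first case, and at least $\frac2\pi\arctan(y/r)\ge\frac12\min\{1,y/r\}$ in the second.
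\end{proof}

\begin{theorem}[Zero--one law]\label{thm:zeroone}
Let $\alpha_k\to0$, let the data be almost surely consistent with $(\Lambda,\Phi)$, and let $P_0$ have a density and be independent of the data. For almost every $\Delta\in\Sy^d$, \cref{algo:q} with weights $\Lambda_k+\Delta$ satisfies one of the following:
\begin{enumerate}
\item $(\Lambda+\Delta,\Phi)$ has a stabilizing solution, and $P_k$ converges to it almost surely;
\item it has no stabilizing solution, and $\sup_k\|P_k\|=\infty$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
The set of $\Delta$ with a stabilizing solution is open by the implicit function theorem, and \cref{thm:global} applies on it. For the other $\Delta$, Fubini's theorem allows us to fix consistent data and a regular $P_0$. On each line $\Delta+\zeta I$, the iterates from time $1$ on lie in $\Hs$ when $\im\zeta>0$, so breakdown occurs only for a null set of $\Delta$. For an integer $r\ge1$, let ${\cal E}_r$ be the set of $\Delta$ for which the iterates are bounded by $r$. It suffices to find a stabilizing solution for almost every $\Delta\in{\cal E}_r$.

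By Fatou's theorem for Poisson integrals along these lines, almost every $\Delta\in{\cal E}_r$ satisfies $\Pr\{\Delta+b\xi I\notin{\cal E}_r\}\to0$ as $b\to0$. Fix such a $\Delta$, and put $\Lambda':=\Lambda+\Delta$. By \cref{lem:escape}, for each $y>0$ and all small $b$, equation~\eqref{eq:complex} has a solution with $\|\re Z\|\le r$ and $\|\im Z\|\le y$. Thus there are $b_j\to0$ and corresponding solutions $Z^{(j)}$ that converge to some $P\in\Sy^d$.

The pair $(P,\Lambda')$ lies in the closure of the graph of the rational map $g(Z):=Z-\Phi(S(Z))$. The Zariski closure of this graph is an irreducible complex variety of dimension $d(d+1)/2$. Its points with $\det Z_{22}=0$ form a subvariety of smaller dimension, so their second coordinates lie in the zero set of a nonzero polynomial. Hence, for $\Lambda'$ outside a null set, $P$ is regular and $g(P)=\Lambda'$. By Sard's theorem, outside another null set the derivative ${\rm id}-{\cal L}$ of $g$ at $P$ is invertible, where $\cal L$ is formed with $V(P)$.

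The real linear maps $H\mapsto H-\re\Phi(V(Z^{(j)})^\dagger HV(Z^{(j)}))$ on $\Sy^d$ converge to ${\rm id}-{\cal L}$. Therefore the solutions of~\eqref{eq:imlyap} converge to some $H\succeq I$ with ${\cal L}(H)=H-I$. This gives~\eqref{eq:lyap}, so $P$ is stabilizing.
\end{proof}

The exceptional weights in \cref{thm:zeroone} cannot be removed; see \cref{sec:example}. They disappear if boundedness is required along all consistent data. To prove this, we use the following solvability criterion, established in Appendix~\ref{app:solv}. Put $\Sigma:=\sum_jC_jC_j^T$, with $C_j$ as in~\eqref{eq:moment}. In the random model, $\Sigma=\E[M_kM_k^T]$. For a deterministic system, $\Sigma\succ0$ means that $[A\ B]$ has full row rank, which controllability implies.

\begin{lemma}\label{lem:solv}
Let $\Sigma\succ0$, $c\ge1$, and $\eta>0$. Suppose that for all $\|\Lambda'-\Lambda\|<\eta$ and $0<b<\eta$, equation~\eqref{eq:complex} has a solution with $\|\re Z\|\le c$ and $\|\im Z\|\le cb$. Then~\eqref{eq:bellman} has a stabilizing solution.
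\end{lemma}

\begin{theorem}[Necessary and sufficient condition]\label{thm:iff}
Let $\alpha_k\to0$ and $\Sigma\succ0$. For every $\Lambda\in\Sy^d$, the following are equivalent:
\begin{enumerate}
\item equation~\eqref{eq:bellman} has a stabilizing solution;
\item for all data consistent with $(\Lambda,\Phi)$, \cref{algo:q} converges from almost every $P_0$;
\item for all data consistent with $(\Lambda,\Phi)$, \cref{algo:q} is bounded from a set of $P_0$ of positive measure.
\end{enumerate}
If they fail, then there are weights $\Lambda_k\to\Lambda$ such that, with $\Phi_k=\Phi$, the iterates are unbounded from almost every $P_0$.
\end{theorem}
\begin{proof}
\cref{thm:global} gives $1)\Rightarrow2)$, and $2)\Rightarrow3)$ is clear. Suppose that 1) fails. We construct the weights at random.

For each integer $s\ge1$, apply \cref{lem:solv} with $c=4^s$ and $\eta=2^{-s}$. It yields $\Lambda^{(s)}$ with $\|\Lambda^{(s)}-\Lambda\|<2^{-s}$ and $0<b_s<2^{-s}$ for which~\eqref{eq:complex} has no solution with $\|\re Z\|\le4^s$ and $\|\im Z\|\le4^sb_s$.

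Divide time into consecutive stages $s=1,2,\ldots$, where stage $s$ consists of $n_s:=\lceil2^{-s}/b_s\rceil$ consecutive blocks. On each block of stage $s$, use the constant weight $\Lambda^{(s)}+b_s\xi I$ with a new independent Cauchy variable. A block that starts at time $k$ ends at the time $l$ given by \cref{lem:escape} for the constant data $(\Lambda^{(s)},\Phi)$, $r=2^s$, and $y=4^sb_s$. These times are deterministic.

We have $\sum_sn_sb_s\le\sum_s2^{1-s}<\infty$ and $\Pr\{b_s|\xi|>\varepsilon\}\le b_s/\varepsilon$. By the Borel--Cantelli lemma, $\Lambda_k\to\Lambda$ almost surely.

Now fix $P_0$. Given any past without breakdown, the norm of the iterate exceeds $2^s$ during a block of stage $s$ with probability at least $2^{s-1}b_s$. The conditional probability of staying bounded by $2^s$ throughout that stage is thus at most
\[
(1-2^{s-1}b_s)^{n_s}\le e^{-1/2}.
\]
A bounded trajectory must do so in all late stages, which has probability zero. By Fubini's theorem, there is a realization with $\Lambda_k\to\Lambda$ for which almost no $P_0$ has a bounded trajectory. Breakdown occurs only on a null set, so the iterates are unbounded from almost every $P_0$, and 3) fails.
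\end{proof}

\section{Examples}\label{sec:example}
Consider first a zero-sum game in which the minimizing input $u_1$ is lost at random. Let
\[
M_k=\begin{bmatrix}1&\chi_k&1\end{bmatrix},\qquad\Lambda_k=\diag(1,3,-45),
\]
where the $\chi_k\in\{0,1\}$ are i.i.d.\ with mean $1/2$, a value unknown to the algorithm. Substitution shows that
\[
P^*=\begin{bmatrix}7&3&6\\3&6&3\\6&3&-39\end{bmatrix},\qquad F^*=\frac19\begin{bmatrix}-5\\1\end{bmatrix}
\]
solve~\eqref{eq:bellman}, with $S(P^*)=6$. The closed-loop multiplier is $10/9$ or $5/9$, so $\rho({\cal L})=125/162<1$. The weight and $P_{22}^*$ are both indefinite, so the theorems of~\cite{lee,du} do not apply. \cref{cor:as} and \cref{thm:finite} do.

Next, take the constant data $M_k=[1\ \ 1]$ and $\Lambda_k=\diag(q,2)$. The solutions of~\eqref{eq:bellman} are
\[
P=\begin{bmatrix}q+X&X\\X&2+X\end{bmatrix},\qquad X^2=q(2+X),
\]
with closed-loop multiplier $2/(2+X)$. For $q=1$, the root $X=2$ is stabilizing. The root $X=-1$ gives another fixed point of the algorithm, so ``almost every'' cannot be replaced by ``every regular'' in \cref{thm:global}.

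Still with $q=1$, consider the differential equation $\dot P={\cal T}(P)-P$. The variables $a:=P_{11}-P_{22}+1$ and $c:=P_{12}-P_{22}+2$ satisfy $\dot a=-a$ and $\dot c=-c$. On the open set where $|a|,|c|<1/2$ and $0<|P_{22}|<1/2$,
\[
\frac{d}{dt}P_{22}^2=2P_{22}(1+a)-2P_{12}^2<-\frac12.
\]
Every solution that starts in this set reaches the pole $P_{22}=0$ in finite time, and the vector field points toward the pole from both sides. Nevertheless, by \cref{thm:global}, Q-learning converges from almost every point of the set, even with step-sizes that tend to zero.

Finally, let $q=0$. The only solution has $X=0$ and is not stabilizing. Let $\hat P$ be the stabilizing solution for $q=1$. Since $S$ is monotone on positive definite matrices, the set $\{P:0\prec P\preceq\hat P\}$ is invariant under the algorithm. Hence this weight is exceptional in \cref{thm:zeroone} when $P_0$ lies in that set with positive probability. By \cref{thm:iff}, for vanishing step-sizes, some perturbation of the weight that tends to zero makes almost every trajectory unbounded.

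\section*{Conclusion}
We have analyzed Q-learning from parameter samples without any sign condition on the weights or the iterates. If a stabilizing solution exists, the algorithm finds it from almost every initial matrix along all consistent data. With bounded i.i.d.\ data, a tuned step-size, and a randomly shifted start, its sample complexity for small errors is optimal up to logarithms. For vanishing step-sizes and under a rank condition, convergence along all consistent data is equivalent to the existence of that solution. The analysis requires data that do not depend on the initial matrix and updates that preserve the Siegel half-space. Scalar temporal-difference updates, and models estimated in closed loop, lack one of these properties and remain open.

\appendices

\section{Proof of \cref{lem:avg}}\label{app:avg}
Below, $C$ denotes constants that depend only on ${\cal K}$, $\Lambda$, and $\Phi$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the trajectory and in $k\le a\le a'\le l$. Since $\alpha_j(\theta_j-\theta)=s_{j+1}-s_j+\alpha_js_j$, consistency gives
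\begin{align}
\sum_{j=a}^{a'-1}\alpha_j(\theta_j-\theta)=o(1).\label{eq:sums}
\end{align}
A moment map satisfies $\|\Phi_j(X)\|\le\|X\|\tr\Phi_j(I)$. The trace is linear in $\Phi_j$, so~\eqref{eq:sums} yields
\begin{align}
\sum_{j=a}^{a'-1}\alpha_j\tr\Phi_j(I)\le C(t_{a'}-t_a)+o(1).\label{eq:mass}
\end{align}
As $S$ is bounded on $\cal K$, these two estimates imply
\begin{align}
\|Z_{a'}-Z_a\|\le C(t_{a'}-t_a)+o(1).\label{eq:equi}
\end{align}
Moreover,
\[
e_l=o(1)+\sum_{j=k}^{l-1}\alpha_j(\Phi_j-\Phi)(S(Z_j)).
\]
Fix $\tau>0$, and group the indices $j$ by the value of $\lfloor(t_j-t_k)/\tau\rfloor$. There are at most $2/\tau+1$ groups. In each group, replace $S(Z_j)$ by its value at the first index. The resulting sum is $o(1)$ by~\eqref{eq:sums}. By~\eqref{eq:mass} and~\eqref{eq:equi}, the replacement changes the sum by at most $(C+o(1))\,\varpi(C\tau+o(1))$, where $\varpi$ is the modulus of continuity of $S$ on $\cal K$. Let $k\to\infty$ and then $\tau\to0$.

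\section{Proof of \cref{thm:finite}}\label{app:finite}
We apply \cref{thm:upper} with $N=0$ and $\tilde P_0=P^*$. Put $E_k:=\tilde P_k-P^*$, $H_k:={\cal J}_k(G)$, and
\[
a:=1-\frac\alpha\kappa,\quad\mu:=1-\frac\alpha{2\kappa},\quad\ell:=\log\frac{8dK}\delta.
\]
Let $\tau$ be the first $k$ with $\|E_k\|_G>\varepsilon/2$ or $\|H_k\|_G>4\mu^k$. We show that $\Pr\{\tau\le K\}\le\delta/2$.

Let $k<\tau$, so that $\|E_k\|_G\le1/(24\nu\kappa)$. By a Neumann series, $\tilde P_k$ is regular, and $\Pi_k:=\diag(0,\tilde P_{k,22}^{-1})$ satisfies $\|G^{1/2}\Pi_kG^{1/2}\|\le2\nu$. The lower block of $P^*V(P^*)$ is zero, so
\[
V(\tilde P_k)=(I-\Pi_kE_k)V(P^*).
\]
Together with~\eqref{eq:diff} and~\eqref{eq:jac}, this gives
\begin{align*}
E_{k+1}&=(1-\alpha)E_k+\alpha{\cal L}_k(\hat E_k)+\alpha N_k,\\
H_{k+1}&=(1-\alpha)H_k+\alpha{\cal L}_k(\hat H_k),
\end{align*}
where $\hat E_k:=E_k-E_k\Pi_kE_k$ and $\hat H_k:=(I-\Pi_kE_k)^TH_k(I-\Pi_kE_k)$. Since $\|G^{1/2}\Pi_kE_kG^{-1/2}\|\le1/(12\kappa)$, both $X=E$ and $X=H$ satisfy
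\begin{align}
\|\hat X_k-X_k\|_G\le\|X_k\|_G/(4\kappa).\label{eq:hat}
\end{align}

The operator ${\cal A}:=(1-\alpha){\rm id}+\alpha{\cal L}$ has norm at most $a$ for $\|\cdot\|_G$. For $k\le\tau$,
\begin{align}
X_k={}&{\cal A}^k(X_0)+\alpha\sum_{j<k}{\cal A}^{k-1-j}{\cal L}(\hat X_j-X_j)\nonumber\\
&+\alpha\sum_{j<k}{\cal A}^{k-1-j}(D_j^X).\label{eq:voc}
\end{align}
Here $D_j^E:=N_j+({\cal L}_j-{\cal L})(\hat E_j)$ and $D_j^H:=({\cal L}_j-{\cal L})(\hat H_j)$ for $j<\tau$, and both are zero for $j\ge\tau$. They are martingale differences with
\[
\|D_j^E\|_G\le\tfrac54(\sigma+\beta\varepsilon),\qquad\|D_j^H\|_G\le10\beta\mu^j.
\]

The matrix Azuma inequality~\cite[Theorem~7.1]{tropp} shows that a sum of symmetric $d\times d$ martingale differences with norms at most $c_j$ has norm at most $(8\ell\sum_jc_j^2)^{1/2}$, except with probability $2de^{-\ell}$. We use it for the last sum in~\eqref{eq:voc}, after congruence by $G^{-1/2}$. Since $\mu+a\ge1$,
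\begin{align*}
\alpha^2\sum_{j<k}a^{2(k-1-j)}&\le\alpha\kappa,\\
\alpha^2\sum_{j<k}a^{2(k-1-j)}\mu^{2j}&\le2\alpha\kappa\mu^{2k}.
\end{align*}
Condition~\eqref{eq:step1} says that $(\beta+\sigma/\varepsilon)\sqrt{\alpha\kappa\ell}\le1/20$. Hence, except with probability $4dKe^{-\ell}=\delta/2$, the last sum in~\eqref{eq:voc} is bounded for all $1\le k\le K$ by
\begin{align*}
\tfrac54(\sigma+\beta\varepsilon)\sqrt{8\alpha\kappa\ell}&\le\varepsilon/4&&\text{for }X=E,\\
40\beta\mu^k\sqrt{\alpha\kappa\ell}&\le2\mu^k&&\text{for }X=H.
\end{align*}
By~\eqref{eq:hat}, the other terms of~\eqref{eq:voc} contribute at most $\varepsilon/8$ for $X=E$. For $X=H$ they contribute at most
\[
a^k+\frac\alpha\kappa\,\frac{\mu^k-a^k}{\mu-a}\le2\mu^k.
\]
On this event, $\tau\le K$ would give $\|E_\tau\|_G\le3\varepsilon/8$ and $\|H_\tau\|_G\le4\mu^\tau$, contrary to the definition of $\tau$. Thus $\Pr\{\tau\le K\}\le\delta/2$.

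Finally, condition on data with $\tau>K$. Since $I+(P-P^*)^2\preceq hG$, \cref{thm:upper} and~\eqref{eq:step2} give
\[
\Pr\{\|P_K-\tilde P_K\|_G>\varepsilon/2\}\le\frac{16dh\mu^K}{\pi\varepsilon}\le\frac{16\delta}{11\pi}<\frac\delta2.
\]
Combining this with $\|E_K\|_G\le\varepsilon/2$ proves the theorem.

\section{Proof of \cref{lem:solv}}\label{app:solv}
Fix $\Lambda'$ with $\|\Lambda'-\Lambda\|<\eta$. For the given solutions, \eqref{eq:imlyap} holds with $I\preceq H\preceq cI$. Taking its trace gives $\lambda_{\min}(\Sigma)\|V(Z)\|_F^2\le cd$. Hence, along a sequence $b\to0$, the matrices $Z$, $V(Z)$, $S(Z)$, and $H$ converge to limits $P$, $V$, $X$, and $H$. The matrices $P$ and $H$ are real symmetric, and so is $X$ by~\eqref{eq:im}. We may replace $V$ by $\re V$, because $\re(V^\dagger HV)\succeq(\re V)^TH(\re V)$. We obtain real matrices, with the upper block of $V$ equal to $I$, such that
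\begin{align}
&PV=\begin{bmatrix}X\\0\end{bmatrix},\qquad P=\Lambda'+\Phi(X),\label{eq:gen1}\\
&I\preceq H\preceq cI,\qquad\Phi(V^THV)\preceq(1-1/c)H.\label{eq:gen2}
\end{align}
Select one such quadruple for each $\Lambda'$. It remains to prove that $P$ is regular.

Consider two weights $\Lambda',\Lambda''$ with their quadruples, and put $D:=P'-P''$. The proof of~\eqref{eq:diff} uses only the first relation in~\eqref{eq:gen1}, so $X'-X''=V''^TDV'$. Therefore
\begin{align}
\Lambda'-\Lambda''=D-\Phi(V''^TDV').\label{eq:two}
\end{align}
Define $|W|:=\|H''^{-1/2}WH'^{-1/2}\|$. By \cref{lem:block} and~\eqref{eq:gen2}, $|\Phi(V''^TDV')|\le(1-1/c)|D|$. Thus
\[
\|D\|\le c|D|\le c^2|\Lambda'-\Lambda''|\le c^2\|\Lambda'-\Lambda''\|.
\]
The selected map $\Lambda'\mapsto P'$ is therefore continuous, and it is injective by~\eqref{eq:two}. By Brouwer's invariance of domain theorem, its image is open in $\Sy^d$.

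By~\eqref{eq:gen1}, for each $P$ in this image the range of $P_{12}^T$ is contained in the range of $P_{22}$. If $P_{22}$ were singular, an arbitrarily small change of $P_{12}$ would destroy this inclusion, contradicting openness. Hence the matrix $P$ selected for $\Lambda'=\Lambda$ is regular. Then $V=V(P)$ and $X=S(P)$, so $P$ solves~\eqref{eq:bellman}. It is stabilizing by~\eqref{eq:gen2}.

\end{document}
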